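# ExecOP: Globally Optimal Learning of Optimization-Based Control Policies via Plan Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers that act by solving an optimal control problem can be trained from observed costs by differentiating through the solver. Existing analyses reach stationary points and leave open whether the resulting controller is good. We show that the answer depends, by an exponential margin, on how much of each plan is executed during training.

We introduce ExecOP, an implicit policy gradient method that executes whole interior-point plans. Suppose the true trajectory cost is convex and belongs to a convex family of planning objectives. Then, from any initialization and without violating constraints, ExecOP comes within $\epsilon$ of the best admissible controller in $\mathcal O(\epsilon^{-2})$ pairs of episodes. This covers finite-horizon input-constrained linear-quadratic control with unknown cost and dynamics in every dimension. For nonconvex costs, the plans approach first-order optimality for the true system.

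In contrast, we construct a constrained linear-quadratic problem whose training objective is an exact quadratic when the plan is executed, while receding-horizon training needs exponentially many statistical queries. We also show that convexity of the family is necessary to exclude spurious local minima.

## 1 Introduction

Power networks, buildings and robots are often controlled by solving an optimization problem online. The controller predicts the effect of an input sequence with a model, scores it with a cost, and selects the best sequence within the actuator limits. Model predictive control (MPC) is the standard example.

Differentiable solvers allow the model and cost inside such a controller to be trained end to end (Amos et al. 2018). DiffOP (Bian, Feng, and Shi 2024) does this by reinforcement learning, combining implicit differentiation with policy gradients. Its convergence theorem concerns stationary points and requires sensitivity bounds, which are verified for unconstrained strongly convex planners. DiffOP can execute any number $h$ of planned inputs before replanning. Its experiments use both extremes, *Step* (one input) and *Traj* (the whole plan), and its analysis treats them alike.

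A stationary point can be a poor controller. The underlying question is whether training through the solver finds the best controller, especially under constraints. We study this question for planner families that contain the true trajectory cost, and the execution length turns out to be decisive. When the whole plan is executed, the observed cost tests the planning objective directly. When only a prefix is executed, the remainder acts like the hidden layer of a neural network, with saturation as its activation.

This paper makes three contributions:

- **Global convergence.** ExecOP trains on whole plans and reaches the optimal closed-loop cost for any execution length used at deployment (Theorem 1). To our knowledge, this is the first global guarantee for a policy gradient method on the input-constrained linear-quadratic regulator (LQR) in arbitrary dimension. Through ensembles, it extends to Lipschitz classes of nonlinear models.
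- **An exponential separation between Step and Traj.** For a time-invariant linear plant with one unknown row, Traj training finishes in one exact gradient step, while Step training needs $2^{\Omega(n)}$ statistical queries (Theorem 2).
- **A characterization of benign families.** A compact family of strongly convex quadratic objectives has no spurious local minima on any task if and only if it is convex (Theorem 3).

## 2 Related Work

**Learning Through a Solver.** Gros and Zanon (2019) use interior-point solutions in MPC policy gradients, and Mandi and Guns (2020) use them in decision-focused learning. Guarantees with constraints concern critical points (Zuliani, Balta, and Lygeros 2026) or Goldstein stationary points (Khanduri et al. 2025). Xiao and Chen (2024) prove global convergence of a penalty method for two bilevel least-squares problems. Lee, Jin, and Lee (2026) interpret the decision-focused gradient as a projected prediction error, and our Proposition 2 is an identity of that kind. That matching gradients yields optimality for the true plant is the principle behind modifier adaptation (Marchetti, Chachuat, and Bonvin 2009).

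**Global Convergence of Policy Gradients.** Fazel et al. (2018) treat unconstrained LQR. Bhandari and Russo (2024) give general conditions, such as closure under policy improvement. With hard constraints, Rodriguez-Gil and Uribe (2026) prove global convergence for scalar infinite-horizon LQR with homogeneous constraints. Our analysis follows the distance to the true parameter, as in Hardt, Ma, and Recht (2018). It borrows the least-mean-squares argument of Cesa-Bianchi, Long, and Warmuth (1996), the barrier-shaped exploration of Abernethy, Hazan, and Rakhlin (2008), and the random switching time of Ross and Bagnell (2014).

**Limits of End-to-End Learning.** Tu and Recht (2019) show a polynomial gap between model-based and model-free methods on unconstrained LQR. Parities are hard for statistical queries (Kearns 1998; Blum et al. 1994) and for gradient methods (Shalev-Shwartz, Shamir, and Shammah 2017). They become easy with intermediate labels (Wies, Levine, and Shashua 2023). We use the standard parity argument. Our contribution is a control problem in which the parity comes from the planner and disappears without extra labels: both training modes observe one scalar cost.

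## 3 ExecOP: An Interior-Point Optimization Policy

### 3.1 Optimization-Based Control Policy

The plant is $x_{t+1}=f(x_t,u_t)$ for $t=0,\dots,T-1$, with $u_t\in\mathbb R^m$ and $x_0\sim\mathcal D$. The state includes the clock. At a state $x$ at time $t$, a *plan* $u=(u_t,\dots,u_{T-1})$ has dimension at most $N=mT$ and true cost
$$J^\star(x,u)=\sum_{i=t}^{T-1}c(x_i,u_i)+c_T(x_T).$$
The functions $f$, $c$ and $c_T$ are unknown.

The set $U(x)$ of admissible plans is known, compact and convex, with nonempty interior. Bounds on inputs, their increments or their running sums are typical. The tail of an admissible plan is admissible at the state it reaches, and may be replaced by any other admissible tail. Constraints on states with unknown dynamics must enter the cost as penalties.

Let $V(x)=\min_{u\in U(x)}J^\star(x,u)$ and $C^\star=\mathbb E V(x_0)$. Since the plant is deterministic, $C^\star$ is the optimal cost over all admissible feedback controllers.

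Unrolling a learned cost along a learned model gives a planning objective $J(x,u;\theta)$, where $\theta$ lies in a closed convex set $\Theta\subset\mathbb R^d$. Let $b(x,\cdot)$ be a $\nu$-self-concordant barrier for $U(x)$, with $\nu\ge1$. For the box $[-1,1]^N$ one can take $b=-\sum_i\log(1-u_i^2)$ and $\nu=N$. Given $\tau>0$, the planner returns an interior point $u_\theta(x)$ satisfying
$$\nabla_uJ(x,u;\theta)+\tau\nabla_ub(x,u)=0. \tag{1}$$
Any measurable choice is allowed, including the output of a local solver. We write $\tau=0$ for the exact constrained minimizer.

The policy with execution length $h$ replans at the times $\mathcal T_h=\{0,h,2h,\dots\}\cap[0,T-1]$ and follows its latest plan in between. Its expected cost is $C_h(\theta)$. Step is $h=1$ and Traj is $h=T$.

### 3.2 Policy Learning as a Bi-Level Problem

The goal is to make $C_h(\theta)-C^\star$ small. Whatever $h$ is deployed, our upper-level objective at a state $x$ is the cost of the whole plan:
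$$\Psi(x;\theta)=J^\star(x,u_\theta(x))+\tau b(x,u_\theta(x)).$$
The lower level is (1). We measure a plan by
$$\operatorname{gap}(x,u)=\max_{u'\in U(x)}\nabla_uJ^\star(x,u)^\top(u-u').$$
This vanishes exactly when $u$ is first-order optimal for the true control problem. If $J^\star(x,\cdot)$ is convex, then $J^\star(x,u)-V(x)\le\operatorname{gap}(x,u)$.

## 4 Proposed Algorithm

At $u=u_\theta(x)$, define
$$\Phi=\nabla_\theta\nabla_uJ,\qquad M=S+\tau\nabla_u^2b,\qquad r=\nabla_uJ^\star+\tau\nabla_ub,\qquad \Delta^2=r^\top M^{-1}r.$$
The matrix $\Phi$ has $d$ columns. For a strongly convex planner, $S=\nabla_u^2J$. Otherwise $S$ is any positive definite substitute, such as a damped Gauss–Newton matrix. The learner can compute $\Phi$ and $M$, but not $r$.

Let $\mathcal B$ be the Bregman divergence of a function that is 1-strongly convex on $\Theta$ for some norm, with dual norm $\|\cdot\|_*$. The choice $\mathcal B(\theta,\theta')=\frac12\|\theta-\theta'\|^2$ gives projected gradient descent. Unmarked norms are Euclidean.

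> **Algorithm 1: ExecOP**
>
> **Input:** $\theta^0$, execution length $h$, and $\tau,\sigma,\eta>0$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. Draw $x_0\sim\mathcal D$ and a uniform $t\in\mathcal T_h$. Run the policy $\theta^k$ until time $t$, reaching $x^k$.
> 2. Compute $u^k=u_{\theta^k}(x^k)$, of dimension $N_k$. Draw $\zeta$ uniformly from the unit sphere and set $p=M^{-1/2}\zeta$.
> 3. Execute all of $u^k+\sigma p$. Repeat the episode from the same $x_0$, with the same prefix, using $u^k-\sigma p$. Let $Z^\pm$ be the total costs.
> 4. Set $y=\frac{Z^+-Z^-}{2\sigma}+\tau\nabla_ub^\top p$ and $g=-N_k\,y\,\Phi^\top p$.
> 5. Set $\theta^{k+1}=\arg\min_{\theta\in\Theta}\{\eta\,g^\top\theta+\mathcal B(\theta,\theta^k)\}$.

If initial states cannot be repeated, the *single-episode variant* draws a uniform sign $s$ and executes $u^k+s\sigma p$. It observes the total cost $Z$ and replaces $y$ by $\hat y=sZ/\sigma+\tau\nabla_ub^\top p$.

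**Proposition 1 (Implicit policy gradient).** *Suppose $J$ is twice continuously differentiable and strongly convex in $u$, and $J^\star$ is continuously differentiable in $u$. Then $\nabla_\theta u_\theta=-M^{-1}\Phi$ and, at a given state,*
$$\nabla_\theta\Psi=-\Phi^\top M^{-1}r=\lim_{\sigma\to0}\mathbb E g.$$

*Proof.* Apply the implicit function theorem to (1), and then the chain rule. As $\sigma\to0$, $y\to r^\top p$ uniformly in $\zeta$. Finally, $\mathbb E pp^\top=M^{-1}/N_k$. ∎

**Proposition 2 (Alignment).** *In the setting of Proposition 1, suppose a vector $w$ satisfies $\nabla_uJ^\star-\nabla_uJ=\Phi w$ at $u_\theta(x)$. Then*
$$w^\top\nabla_\theta\Psi=-\Delta^2.$$
*If one $w$ works for almost every $x_0$ and $J^\star$ is convex in $u$, then $\mathbb E\nabla_\theta\Psi(x_0;\theta)=0$ implies $C_T(\theta)\le C^\star+\nu\tau$.*

*Proof.* By (1), $r=\nabla_uJ^\star-\nabla_uJ=\Phi w$, which gives the identity. At a stationary point, $\mathbb E\Delta^2=0$, so $r=0$ almost surely. Fact (F2) of Appendix A, with $\beta=0$, bounds the gap by $\nu\tau$. ∎

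If $J$ is affine in $\theta$ and equals $J^\star$ at $\bar\theta$, then $w=\bar\theta-\theta$ works at every state. For this reason, the analysis below needs no coverage or excitation condition.

## 5 Non-Asymptotic Global Convergence Analysis

### 5.1 Convergence Under Bounded Linearization Error

The following conditions are imposed at all reachable $x$, all $u\in U(x)$ and all $\theta\in\Theta$.

**Assumption 1 (Regularity).** The set $U(x)$ has diameter at most $D$. The gradient $\nabla_uJ^\star$ has norm at most $G$ and is $\ell$-Lipschitz in $u$. Moreover, $\mu I\preceq S\preceq\ell I$ with $\mu>0$, and $\|\Phi^\top p\|_*\le L\|p\|$ for all $p$.

**Assumption 2 (Linearization error).** There is $\bar\theta\in\Theta$ with $\mathcal B(\bar\theta,\theta^0)\le B_0$ such that
$$\big\|\nabla_uJ^\star(x,u)-\nabla_uJ(x,u;\theta)-\Phi(x,u;\theta)(\bar\theta-\theta)\big\|\le\delta.$$

Assumption 2 holds with $\delta=0$ for an affine family containing the true cost. In general, $\delta$ absorbs misspecification and curvature in $\theta$. Neither assumption requires the solution map to be continuous.

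**Theorem 1 (Global convergence of ExecOP).** *Suppose Assumptions 1 and 2 hold. Let $\Lambda=9\ell D^2+108\nu GD$, and let $\epsilon>0$ satisfy $\epsilon^2\ge24\Lambda\delta^2/\mu$. Choose*
$$\tau=\frac{\epsilon}{9\nu},\qquad \sigma=\min\Big\{\frac{\sqrt\tau}2,\frac{\mu\epsilon}{2\ell\sqrt{N\Lambda}}\Big\},\qquad \eta=\frac{\alpha\mu}{NL^2},\qquad K\ge\frac{16\Lambda NL^2B_0}{\alpha\mu\epsilon^2}.$$
*For paired episodes take $\alpha=1$. For single episodes with $|Z|\le Z_{\max}$, take $\alpha=\min\{1,\epsilon^2\sigma^2/(8\Lambda NZ_{\max}^2)\}$. Then every executed input sequence is admissible, and*
$$\frac1K\sum_{k<K}\mathbb E\operatorname{gap}(x^k,u^k)\le\epsilon. \tag{2}$$
*If $J^\star$ is convex in $u$, then also*
$$\frac1K\sum_{k<K}\mathbb E\,C_h(\theta^k)\le C^\star+\lceil T/h\rceil\,\epsilon. \tag{3}$$

*Proof.* See Appendix A. ∎

A uniformly chosen iterate therefore meets these bounds after $\mathcal O(\epsilon^{-2})$ pairs of episodes, or $\mathcal O(\epsilon^{-6})$ single episodes. For comparison, the bound of Bian, Feng, and Shi uses $\tilde{\mathcal O}(\epsilon^{-6})$ episodes to reach gradient norm $\epsilon$. For nonconvex plants, (2) gives the first-order certificate that one would ask of a local solver supplied with the exact model.

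**Remark 1.** The order $\epsilon^{-2}$ is optimal among bounds independent of $d$. Take $T=1$, $U=[-1,1]$, $x$ uniform on $\{1,\dots,d\}$, $J=\theta_xu$, and $\bar\theta$ uniform on $\{\pm d^{-1/2}\}^d$. The assumptions hold with absolute constants. After at most $d/2$ episodes, half of the signs are unseen, so any learner has expected excess cost at least $1/(2\sqrt d)$.

### 5.2 Sufficient Conditions for Global Optimality

**Proposition 3 (Convex planner families).**

**(a) Input-constrained LQR.** *Let $x_{t+1}=Ax_t+Bu_t$ with $u_t\in[-1,1]^m$, where $A$, $B$ and the quadratic costs are unknown. Up to terms free of $u$, the true cost at time $t$ is $\frac12u^\top P_t^\star u+u^\top F_t^\star x$. Suppose $\mu I\preceq P_t^\star\preceq\ell I$, $\|F_t^\star\|_{\rm op}\le\ell$, and $\|x_t\|\le X$ on admissible trajectories. Let $\theta=(F_t,P_t)_{t<T}$ range over all matrices with these bounds. From any initialization, ExecOP with projected gradient steps reaches expected excess cost $\epsilon$ in $\operatorname{poly}(N,X,\ell,1/\mu)\,\epsilon^{-2}$ pairs of episodes, for every $h$.*

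**(b) Arbitrary model classes.** *Let $J_\vartheta$ be the unrolled cost of a possibly nonlinear cost and model, with $\vartheta$ in the unit ball of $\mathbb R^{d_0}$. Suppose the class contains $J^\star$, and $\nabla_uJ_\vartheta$ is bounded by $G$ and $L_0$-Lipschitz in $\vartheta$. For any $\delta>0$, there is an ensemble $J=\sum_i\theta_iJ_{\vartheta_i}$, with $\theta$ in the simplex, that satisfies Assumption 2 and the bound on $\Phi$ with*
$$L=G,\qquad B_0=d_0\log(1+2L_0/\delta).$$

*Proof.* See Appendix B. ∎

In (a), the parameters merge the cost with a multi-step model, and each plan solves a convex problem of dimension at most $N$. In (b), Theorem 1 needs $\tilde{\mathcal O}(d_0/\epsilon^2)$ pairs of episodes, but the ensemble has size exponential in $d_0$.

Proposition 2 also applies to some planners in their original, nonlinear parameters.

**Proposition 4 (Joint learning of cost and dynamics).** *In each case below, $\mathbb E\nabla_\theta\Psi(x_0;\theta)=0$ implies $C_T(\theta)\le C^\star+\nu\tau$.*

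**(a)** *The planner is the voltage controller of Bian, Feng, and Shi. It has model $v_{i+1}=Aq_i+v^{\rm env}$, $q_{i+1}=q_i+u_i$, bounds on $q_i$, a known input weight $C_u\succ0$, and a weight $C_v$ on $v_i-v^{\rm nom}$. The plant has the same form, and $\theta=(A,C_v)$ has $A$ invertible and $C_v\succ0$.*

**(b)** *The plant is linear with convex quadratic cost. The planner pads its state to $z_0=(x,0)$ and learns $z_{i+1}=Az_i+Bu_i$ together with quadratic stage and terminal costs. At $\theta$, its objective is strongly convex in $u$, its terminal weight is positive definite, and $(x,u)\mapsto z_T$ is injective.*

*Proof.* See Appendix B. ∎

## 6 Lower Bounds

Theorem 1 combines a barrier, plan execution and a convex family. The barrier is needed already for $J=(u-\theta)^2$ on $[-1,1]$ with true parameter $0$: under the exact solver, every $\theta>1$ is stationary. We now examine the other two ingredients.

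### 6.1 Receding-Horizon Training Is Exponentially Harder

Let $\kappa$ be even, with $2\le\kappa\le n$ and $T\ge\kappa+2$. Put $t_0=T-1-\kappa/2$. For an unknown set $I\subset\{1,\dots,n\}$ of size $\kappa$, let $\theta^\star=\frac32\mathbf 1_I$. The plant has a scalar input $u_t\in[-1,1]$ and dynamics
$$\begin{aligned}
\xi_{t+1}&=0, & \rho_{t+1}&=\rho_t+{\theta^\star}^\top\xi_t+(3t_0+1)\pi_t-3,\\
\pi_{t+1}&=0, & o_{t+1}&=-o_t+u_t+1.
\end{aligned} \tag{4}$$
Initially $\xi_0$ is uniform on $\{\pm1\}^n$, $\pi_0=1$, and $\rho_0=o_0=0$. With one constant coordinate, this is a linear time-invariant system of dimension $n+4$. Its cost is
$$\sum_{t<T}(u_t-\rho_t)^2+o_T^2.$$
We add a convex quadratic stage cost in $(\xi_t,\pi_t)$, specified in Appendix C. It does not depend on the inputs and only makes $V(x_0)$ constant.

The task is to track a ramp with a saturating actuator while leaving an oscillator at rest. The planner solves this problem exactly, with $\theta^\star$ replaced by $\theta\in\Theta=\{\theta:\|\theta\|_1\le3\kappa/2\}$. Its gradient $\nabla_uJ$ is affine in $\theta$, so Theorem 1 applies to this family with $\delta=0$.

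We use the following *statistical query* model. The learner selects a parameter $\theta\in\Theta$, any randomized rule for choosing $u_0\in[-1,1]$ from $x_0$, and a function $\varphi(x_0,u_0,Z)\in[0,1]$, where $Z$ is the episode cost. The policy supplies the remaining inputs. The learner receives $\mathbb E\varphi$ up to an arbitrary error of size at most $\gamma$.

Policy costs are such queries after scaling. For $h\le T-\kappa-1$, so are the coordinates of the implicit policy gradient, with any baseline, because only $u_0$ has a nonzero implicit derivative.

**Theorem 2 (Separation of Step and Traj).**

**(a)** *For all $\theta\in\Theta$,*
$$C_T(\theta)-C^\star=\tfrac23\|\theta-\theta^\star\|^2.$$
*One exact gradient step of size $3/4$ reaches $\theta^\star$. Alternatively, $n+1$ queries of tolerance $1/(20\kappa^2)$ identify it.*

**(b)** *Let $h\le T-\kappa-1$ and let $I$ be uniformly random. Queries can be answered within tolerance $\gamma$ so that any learner making $q$ of them returns a controller with excess cost at most $1/12$ with probability at most*
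$$\frac{q/(4\gamma^2)+144}{\binom n\kappa}.$$

**(c)** *For the same $h$, we have $C_h(\theta)-C^\star=\frac13+\frac16\|\theta\|^2$ whenever $\|\theta\|_1\le\frac12$. A spurious local minimum persists in this ball for all sufficiently small $\tau>0$. For $\tau=0$, a local minimum with excess cost $1/6$ exists even when all cost and dynamics matrices are learned.*

*Proof.* See Appendix C. ∎

With $\kappa\approx n/2$ and $h=1$, part (b) requires $2^{\Omega(n)}$ queries, even at tolerance $2^{-n/4}$. For $T\gg n$, the same bound holds when almost all of the plan is executed.

The mechanism is that the first input compensates for the oscillation caused by the later switch from $+1$ to $-1$. Its correct sign is the parity of the switching time. The bound concerns learning from costs: regression on observed transitions would identify $\theta^\star$ easily.

### 6.2 Convexity of the Family Is Necessary

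Let $\mathcal M$ be a compact set of matrices $W=[F\ \ P]$ with $P\succ0$. Each defines the objective $\frac12u^\top Pu+u^\top Fx$.

A *task* is a finitely supported distribution of initial states. Each state comes with a rectangular box $U$, possibly rotated, and its logarithmic barrier. It also comes with a known linear price on $u$, added to both the true cost and the planning objective. Given a true matrix $W^\star\in\mathcal M$, write $\Psi_\tau(W)=\mathbb E\Psi(x_0;W)$.

**Theorem 3 (Characterization of benign families).**

**(a)** *If $\mathcal M$ is convex, then for every $W^\star\in\mathcal M$, every task and every $\tau>0$, all local minimizers of $\Psi_\tau$ on $\mathcal M$ are global.*

**(b)** *If $\mathcal M$ is not convex, there are $W^\star\in\mathcal M$, a task and $c>0$ such that, for every $\tau\in[0,1]$, some local minimizer of $\Psi_\tau$ on $\mathcal M$ is suboptimal by at least $c$.*

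*Proof.* See Appendix D. ∎

Unrolling a one-step model can produce a nonconvex family. For $x_{t+1}=ax_t+u_t$ with cost $\frac12(u_0^2+u_1^2+x_2^2)$, the vector $F=(a^3,a^2)^\top$ traces a curve as $a$ varies. Proposition 3 avoids this obstruction by enlarging the family to a convex one.

## 7 Conclusion

Executing the plan makes the implicit policy gradient a weighted regression step on the optimality conditions of the true system. With a barrier and a convex planner family, this gives global convergence for convex trajectory costs under input constraints. Training the same planner through a receding horizon can be exponentially harder.

The guarantees concern deterministic finite-horizon plants and families with small linearization error. It remains open to reach the optimal feedback law under process noise, to enforce hard constraints on states with unknown dynamics, and to identify nonlinear model classes that admit small convex enlargements.

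## Appendix A. Proof of Theorem 1: Global Convergence

We use three standard facts. In the first two, $b$ is a $\nu$-self-concordant barrier for a compact convex set $U$, and $u$ is an interior point.

**(F1)** If $p^\top\nabla^2b(u)p<1$, then $u+p$ is interior to $U$ (Nesterov 2004, Theorem 4.1.5).

**(F2)** If $c/\tau+\nabla b(u)$ has norm at most $\beta<1$ in the metric $[\nabla^2b(u)]^{-1}$, then
$$\max_{u'\in U}c^\top(u-u')\le\tau\Big(\nu+\frac{\beta(\beta+\sqrt\nu)}{1-\beta}\Big)$$
(Nesterov 2004, Theorem 4.2.7).

**(F3)** Write $\mathcal B_k=\mathcal B(\bar\theta,\theta^k)$. The mirror step satisfies
$$\eta\,g^\top(\theta^k-\bar\theta)\le\mathcal B_k-\mathcal B_{k+1}+\tfrac12\eta^2\|g\|_*^2$$
(Beck and Teboulle 2003).

We first show that $\Delta$ certifies the quality of a plan, and then that the algorithm makes $\Delta$ small on average.

**Lemma 1.** *Under Assumption 1,*
$$\operatorname{gap}(x,u)\le3\nu\tau+D\sqrt\ell\,\Delta+\frac{4GD}{\tau}\Delta^2.$$

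*Proof.* The gap never exceeds $GD$, which settles the case $\Delta^2>\tau/4$. Otherwise, let $z=M^{-1}r$. Then
$$z^\top Sz+\tau z^\top\nabla^2b\,z=\Delta^2.$$
Hence $\|Sz\|\le\sqrt\ell\,\Delta$ and $z^\top\nabla^2b\,z\le1/4$.

Set $c=\nabla_uJ^\star-Sz$. We have $c/\tau+\nabla b=\nabla^2b\,z$, so (F2) applies with $\beta=1/2$. For every $u'\in U(x)$,
$$c^\top(u-u')\le\tau(\nu+\sqrt\nu+\tfrac12)\le3\nu\tau.$$
Adding $(Sz)^\top(u-u')\le D\sqrt\ell\,\Delta$ proves the claim. ∎

**Lemma 2.** *Let $v=0$ for paired episodes and $v=Z_{\max}/\sigma$ for single episodes. Under the hypotheses of Theorem 1,*
$$\frac1K\sum_{k<K}\mathbb E\Delta_k^2\le\frac{4NL^2B_0}{\alpha\mu K}+2\alpha Nv^2+\frac{N\ell^2\sigma^2}{\mu^2}+\frac{6\delta^2}\mu. \tag{5}$$

*Proof.* Condition on everything before $\zeta$ is drawn at iteration $k$. Since $p^\top Mp=1$, we have $\|p\|^2\le1/\mu$ and $\sigma^2p^\top\nabla^2b\,p\le1/4$. By (F1), the plans $u^k\pm\sigma p$ are admissible.

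The common prefix cancels in $Z^+-Z^-$. Taylor's theorem therefore gives
$$y=r^\top p+\omega,\qquad|\omega|\le\frac{\ell\sigma}{2\mu}.$$
In the single-episode variant, $\hat y$ has conditional mean $y$ given $\zeta$, and conditional variance at most $v^2$.

By (1) and Assumption 2, $r=\Phi(\bar\theta-\theta^k)+e$ with $\|e\|\le\delta$. Put
$$a=p^\top\Phi(\bar\theta-\theta^k)=r^\top p-e^\top p.$$
In both variants,
$$\mathbb E\,g^\top(\theta^k-\bar\theta)=N_k\mathbb E[ya].$$
The choice of $\eta$ and the inequality $\alpha\le1$ give
$$\eta\,\mathbb E\|g\|_*^2\le\frac{\eta N_k^2L^2}{\mu}(\mathbb Ey^2+v^2)\le N_k\mathbb Ey^2+\alpha Nv^2.$$
Insert these into (F3) and use $2ya-y^2=a^2-(y-a)^2$. This yields
$$N_k\mathbb Ea^2\le\frac2\eta\mathbb E(\mathcal B_k-\mathcal B_{k+1})+N_k\mathbb E(y-a)^2+\alpha Nv^2.$$

Now $y-a=\omega+e^\top p$, and $N_k\mathbb E(e^\top p)^2=e^\top M^{-1}e\le\delta^2/\mu$. Therefore
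$$N_k\mathbb E(y-a)^2\le\frac{N\ell^2\sigma^2}{2\mu^2}+\frac{2\delta^2}\mu.$$
Similarly,
$$\Delta_k^2=N_k\mathbb E(r^\top p)^2\le2N_k\mathbb Ea^2+\frac{2\delta^2}\mu.$$
Combine the last three displays, take full expectations, and sum over $k$. The divergences telescope, giving (5). ∎

*Proof of Theorem 1.* Admissibility follows from the first step of Lemma 2 and the tail property of $U$. The parameter choices make each term of (5) at most $\epsilon^2/(4\Lambda)$. Lemma 1 and Jensen's inequality then give
$$\frac1K\sum_{k<K}\mathbb E\operatorname{gap}(x^k,u^k)\le\frac\epsilon3+\epsilon D\sqrt{\frac\ell\Lambda}+\frac{36\nu GD}\Lambda\epsilon\le\epsilon.$$
This is (2).

For (3), follow the unperturbed policy $\theta$. Let $t\in\mathcal T_h$ and $t'=\min\{t+h,T\}$, and put $V(x_T)=c_T(x_T)$. The unused tail of the plan is admissible at $x_{t'}$, so
$$\sum_{i=t}^{t'-1}c(x_i,u_i)+V(x_{t'})\le J^\star(x_t,u_\theta(x_t))\le V(x_t)+\operatorname{gap}(x_t,u_\theta(x_t)).$$
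Summing over $t$ gives
$$C_h(\theta)-C^\star\le\sum_{t\in\mathcal T_h}\mathbb E\operatorname{gap}(x_t,u_\theta(x_t)).$$
At $\theta=\theta^k$, the right side equals $\lceil T/h\rceil\,\mathbb E[\operatorname{gap}(x^k,u^k)\mid\theta^k]$. Now apply (2). ∎

## Appendix B. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* (a) The family is linear and contains the true cost, so $\delta=0$. For the box, $D=2\sqrt N$ and $\nu=N$. We may take $G=\ell(X+\sqrt N)$.

The only nonzero blocks of $\Phi^\top p$ are $px^\top$ and $\frac12(pu^\top+up^\top)$. Thus $L^2=X^2+N$ works in the Frobenius norm. The matrix bounds give
$$\tfrac12\|\bar\theta-\theta^0\|^2\le\tfrac12T(4N\ell^2+N\ell^2)\le3TN\ell^2.$$
Apply Theorem 1 with accuracy $\epsilon/T$.

(b) Choose a $(\delta/L_0)$-net $\{\vartheta_i\}$ of the ball with at most $(1+2L_0/\delta)^{d_0}$ points. Use relative entropy as $\mathcal B$, the $\ell_1$ norm, and uniform initial weights. Then $\|\Phi^\top p\|_\infty\le G\|p\|$.

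Let $\bar\theta$ be the vertex corresponding to a net point nearest to the true model. Since $J$ is linear in $\theta$, Assumption 2 holds with error $\delta$. The divergence $\mathcal B(\bar\theta,\theta^0)$ is the logarithm of the net size. ∎

*Proof of Proposition 4.* In each case we find the direction $w$ required by Proposition 2.

(a) Apart from the known input cost, the terms of $J$ that depend on $u$ are
$$\sum_i\big[q_i^\top Pq_i+2q_i^\top F(v^{\rm env}-v^{\rm nom})\big],\qquad P=A^\top C_vA,\quad F=A^\top C_v.$$
On the stated domain, the map $(A,C_v)\mapsto(P,F)$ has the smooth inverse $A=F^{-1}P$, $C_v=F^\top P^{-1}F$. Its differential is therefore onto. Let $w$ be the preimage of $(P^\star-P,F^\star-F)$.

(b) The difference $J^\star-J$ is a quadratic form in $(x,u)$. By injectivity, it equals $z_T^\top Wz_T$ for a symmetric matrix $W$. Let $w$ change the terminal weight by $W$ and leave the other parameters fixed. ∎

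## Appendix C. Proof of Theorem 2: Separation of Step and Traj

**Step 1: the initial plan.** Write $\xi=\xi_0$ and $s=\theta^\top\xi$, so $|s|\le3\kappa/2$. The planner predicts $\rho_t=s+1+3(t_0-t)$ for $t\ge1$. Let $j$ be the index with $\rho_j\in(-\frac32,\frac32]$. Then $T-\kappa-1\le j\le T-1$.

The terminal cost is $Y^2$, where $Y=\sum_{t<T}(-1)^t(u_t+1)$. The objective is strongly convex, and its minimizer is characterized by
$$u_t=\operatorname{clip}_{[-1,1]}\big(\rho_t-(-1)^tY\big),\qquad0\le t<T. \tag{6}$$
Consider plans with
$$u_t=1\quad(1\le t<j),\qquad u_t=-1\quad(t>j). \tag{7}$$
For these, the alternating sum reduces to $Y=u_0+(-1)^ju_j$. Take
$$u_0=-(-1)^j\rho_j/3,\qquad u_j=2\rho_j/3. \tag{8}$$
Then $Y=(-1)^j\rho_j/3$, and (6) holds at $t=0$ and $t=j$. At $t=j\mp1$ with $1\le t<T$, the argument of the clip is $\frac43\rho_j\pm3$, which saturates as in (7). At every other $t\ge1$, we have $|\rho_t|\ge\frac92$ and $|Y|\le\frac12$. Thus (7)–(8) is the plan $u(s)$.

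**Step 2: executing the plan.** Up to a term free of $u$, the planning objective is $J_0(u)-2s\sum_{t\ge1}u_t$, where $J_0$ does not depend on $s$. Let $H(s)$ be its minimum. By Step 1,
$$\sum_{t\ge1}u_t(s)=2j-T+\tfrac23\rho_j=\tfrac23(s+1)+2t_0-T.$$
The envelope theorem gives $H'(s)=-2\sum_{t\ge1}u_t(s)$, so $H''=-\frac43$. With $s^\star={\theta^\star}^\top\xi$, the excess cost of executing $u(s)$ is
$$H(s)+(s^\star-s)H'(s)-H(s^\star)=\tfrac23(s-s^\star)^2.$$
Since $\mathbb E\xi\xi^\top$ is the identity, this proves the formula in (a).

**Step 3: the optimal continuation.** For the true plant, the switching index is $j=t_0+\frac12\sum_{i\in I}\xi_i$, and $\rho_j=1$. Writing $\chi_I(\xi)=\prod_{i\in I}\xi_i$, we have
$$(-1)^j=(-1)^{t_0+\kappa/2}\chi_I(\xi).$$

Fix any $u_0\in[-1,1]$ and put $z=(-1)^ju_0$. Take the continuation (7) with $u_j=(1-z)/2$. Then $(-1)^jY=(1+z)/2\in[0,1]$, so (6) holds at $t=j$. At $t=j+1$ its argument is $-2+(1+z)/2\le-1$. At all other $t\ge1$ we have $|\rho_t|\ge4$. This continuation is therefore optimal given $u_0$.

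The part of its cost that depends on $u_0$ is
$$z^2+\tfrac12(1+z)^2=\tfrac32\big(z+\tfrac13\big)^2+\tfrac13.$$
Its excess cost is consequently
$$\tfrac32\big(u_0-u_0^\star(\xi)\big)^2,\qquad u_0^\star(\xi)=-\tfrac13(-1)^{t_0+\kappa/2}\chi_I(\xi). \tag{9}$$

Suppose $h\le T-\kappa-1$. For every $\theta\in\Theta$, the initial plan has $u_1=\dots=u_{h-1}=1$, as does the optimal continuation. From time $1$ onward the model is exact, because $\xi_t=0$. Hence the policy follows the optimal continuation, and its excess cost is exactly (9).

**Step 4: normalizing the cost.** Before the additional stage cost is included,
$$V(x_0)=\tfrac13+\sum_{i=1}^{j-1}(3i)^2+\sum_{i=1}^{T-1-j}(3i-2)^2.$$
The cubic terms in $j$ cancel. Thus $V(x_0)=Q_I(\xi_0,\pi_0)$ for a quadratic form $Q_I$.

The additional stage cost is $\lambda(\|\xi_t\|^2+\pi_t^2)-Q_I(\xi_t,\pi_t)$. A value $\lambda$ polynomial in $T$, and independent of $I$, makes it convex. It vanishes for $t\ge1$ and changes no decision. With it, $V(x_0)$ equals the known constant $C^\star=\lambda(n+1)$.

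For $h=T$, Step 2 now gives $0\le Z-C^\star\le6\kappa^2$. Queries of tolerance $1/(20\kappa^2)$ estimate $C_T$ within $0.3$. For a coordinate vector $e_i$, the difference $C_T(e_i)-C_T(0)$ is $-\frac43$ if $i\in I$ and $\frac23$ otherwise. These $n+1$ values identify $I$, completing (a).

**Step 5: the query bound.** Let $h\le T-\kappa-1$. By (9) and Step 4, $Z$ depends on $I$ only through $\chi_I(\xi)$. Averaging over the randomization of $u_0$, every query takes the form
$$\mathbb E\varphi=\mathbb E\varphi_0(\xi)+\mathbb E[\varphi_1(\xi)\chi_I(\xi)].$$
Here $\varphi_0$ and $\varphi_1$ do not depend on $I$, and $|\varphi_1|\le\frac12$. The oracle returns $\mathbb E\varphi_0$ whenever that answer is within tolerance, and the exact value otherwise. By Parseval's identity, the second case occurs for at most $1/(4\gamma^2)$ sets $I$.

Fix the learner's random seed and consider the run in which every answer is $\mathbb E\varphi_0$. This is the actual run for all but at most $q/(4\gamma^2)$ sets. Let $\bar u(\xi)\in[-1,1]$ be the mean first input of the controller returned by this run.

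By Parseval again, $|\mathbb E[\bar u\chi_I]|\le1/12$ for all but at most $144$ sets. For the remaining sets, (9), Jensen's inequality and Cauchy–Schwarz bound the excess cost below by
$$\tfrac32\big(\tfrac13-\tfrac1{12}\big)^2>\tfrac1{12}.$$
Averaging over $I$ and the seed proves (b).

**Step 6: local minima.** If $\|\theta\|_1\le\frac12$, then (8) gives $u_0=-(-1)^{t_0}(1+\theta^\top\xi)/3$. Since $\kappa\ge2$, the parity $\chi_I$ is orthogonal to affine functions. Equation (9) therefore gives the formula in (c).

As $\tau\to0$, the optimal values of the barrier problems converge to the exact ones, uniformly on bounded sets of states and parameters. Since $b\ge0$ and the objective is strongly convex, the plans converge uniformly and $\tau b\to0$ along them. The closed-loop cost thus converges uniformly on $\Theta$, whether or not the barrier is charged. Its limit is strictly larger on $\{\|\theta\|_1=\frac12\}$ than at $0$. For small $\tau$, there is consequently a local minimizer inside this ball with excess cost $\frac13+o(1)$.

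Finally, let all matrices be learned and take $\tau=0$. Consider the planner with $\theta=0$ and with $3t_0+1$ replaced by $3t_0$ in (4). Its initial plan has $u_0=u_{t_0}=0$, and every other input is saturated with a strictly positive multiplier. Its later decisions are optimal, so its excess cost is $\frac16$.

Every nearby linear-quadratic planner has the same active set at each of the finitely many initial states. Its first input is therefore affine in $\xi$. By (9), its excess cost is at least $\frac16$, whatever it does afterwards. ∎

**Remark 2.** DiffOP adds exploration noise to every executed input. Suppose these perturbations are independent and have mean zero, with absolute values summing to at most $1/8$. Since the planned $u_0$ lies in $[-\frac12,\frac12]$, the saturation pattern of Step 3 is unchanged. The episode cost is then quadratic in $u_0$ and the later noise. Averaging over the later noise adds only a term independent of $u_0$. The mean gradient estimate is thus the same as when only $u_0$ is perturbed, and part (b) covers it.

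## Appendix D. Proof of Theorem 3: Benign Families

(a) At a local minimizer $W$, the derivative in the feasible direction $W^\star-W$ is nonnegative. By Proposition 2 it equals $-\mathbb E\Delta^2$. Hence $r=0$ at every initial state. Each plan then minimizes the true cost plus barrier, so $W$ is a global minimizer.

(b) Choose $W^\star,W_0\in\mathcal M$ and $\lambda\in(0,1)$ such that $W^\star+\lambda\Gamma\notin\mathcal M$, where $\Gamma=W_0-W^\star$. We first construct a task with one-dimensional boxes and then thicken them.

**Tests.** Given $z=(x,\bar u)$ and a unit vector $w$, take initial state $x$, price vector $-W^\star z$, and feasible segment $\{\bar u+tw:|t|\le1\}$. Up to a constant, the planner minimizes
$$q_W(t)-\tau\log(1-t^2),\qquad q_W(t)=t\,w^\top(W-W^\star)z+\tfrac12t^2\,w^\top Pw.$$
The true objective has its unique minimizer at $t=0$, with value $0$. The excess on this test is therefore nonnegative, and vanishes exactly when $w^\top(W-W^\star)z=0$.

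The excess equals the planner's optimal value plus $q_{W^\star}-q_W$ evaluated at the planner's minimizer. The optimal value is continuous on $\mathcal M\times[0,1]$, and so is the minimizer, by uniform strong convexity. Hence the excess is continuous there.

**Isolating a line.** Suppose a matrix $X$ satisfies $w^\top Xz=0$ whenever $w^\top\Gamma z=0$. Then $Xz\in\operatorname{span}(\Gamma z)$ for all $z$. In particular $X$ vanishes on $\ker\Gamma$, so $X=R\Gamma$ for a linear map $R$ on the range of $\Gamma$. Every nonzero vector of that range is an eigenvector of $R$. Thus $R$ is scalar and $X$ is a multiple of $\Gamma$.

By finite dimensionality, finitely many such tests suffice. Their total excess $E_1$ vanishes exactly on the intersection of $\mathcal M$ with the line $W^\star+\mathbb R\Gamma$. Add one test with $w^\top\Gamma z\ne0$. Its excess $E_2$ vanishes on this line only at $W^\star$.

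**The trap.** Let $\mathcal K=\mathcal M\cap\{W^\star+\lambda'\Gamma:\lambda'\ge\lambda\}$. This compact set contains $W_0$ and has positive distance from the other points of $\mathcal M$ on the line.

Choose $\varrho>0$ so small that $\mathcal N=\{W\in\mathcal M:\operatorname{dist}(W,\mathcal K)\le\varrho\}$ contains no other point of the line and no zero of $E_2$. By compactness, there are $c_1,c_2>0$, independent of $\tau\in[0,1]$, with two properties:

- $E_1\ge c_1$ at all points of $\mathcal N$ at distance exactly $\varrho$ from $\mathcal K$.
- $E_2\ge c_2$ on $\mathcal N$.

Choose $\omega>0$ with $\omega\max E_2<c_1/2$. Up to normalization, $E=E_1+\omega E_2$ is the excess on a task. It is below $c_1/2$ at $W_0$ and at least $c_1$ at distance $\varrho$. Its minimum over $\mathcal N$ is therefore a local minimum on $\mathcal M$. That minimum is at least $\omega c_2$, whereas $E(W^\star)=0$.

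**Thickening.** Complete $w$ to an orthonormal basis with vectors $w_i$. Replace each segment by the box
$$\Big\{\bar u+tw+\varepsilon\sum_is_iw_i:\ |t|\le1,\ |s_i|\le1\Big\}.$$
The planning objective gains the nonnegative terms $-\tau\log(1-s_i^2)$, which vanish at $s_i=0$, and a uniform $\mathcal O(\varepsilon)$ perturbation. Its optimal value changes by $\mathcal O(\varepsilon)$. By strong convexity, the minimizing $t$ changes by $\mathcal O(\sqrt\varepsilon)$.

The excess therefore changes by $\mathcal O(\sqrt\varepsilon)$, uniformly on $\mathcal M\times[0,1]$. For small $\varepsilon$, both the strict boundary inequality and the positive suboptimality persist. ∎
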